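# One inequality for the implicit and explicit hybrid steepest descent algorithms for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Jung's two strong convergence theorems for the consistent split feasibility problem in Hilbert spaces, under his assumptions on the operators and parameters. Both follow from one estimate for a single small step of the method, valid at every point of the constraint set. The proof uses only elementary properties of metric projections, completeness and the contraction principle. It needs no preliminary bound on the iterates, no asymptotic regularity, no subsequences and no weak topology.

*Keywords:* Split feasibility problem, hybrid steepest descent method, variational inequality, metric projection, strong convergence.

*2020 MSC:* 47J25, 47J20, 47H09.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of

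$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

We assume that it is consistent, that is, $\Gamma\neq\emptyset$. Byrne's CQ algorithm [6] iterates the mapping

$$T=P_C[I-\gamma A^*(I-P_Q)A],\qquad \gamma>0,\quad \gamma\|A\|^2<2. \tag{1.2}$$

In infinite dimensions its convergence is in general only weak (see [20]). Strongly convergent modifications were given by Wang and Xu [17] and by Yao, Yang and Kang [22], among others.

Jung [11] combined $T$ with Yamada's hybrid steepest descent method [21]. Let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $V$ be $l$-Lipschitzian, and suppose that

$$0<\mu<\frac{2\eta}{\kappa^2},\qquad \sigma\ge 0,\qquad \sigma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}. \tag{1.3}$$

Put

$$W_tx=TP_C[t\sigma Vx+(I-t\mu F)x]. \tag{1.4}$$

Theorems 3.2 and 3.5 of [11] concern the net $x_t=W_tx_t$ as $t\to0$, and the sequence $x_{n+1}=W_{\alpha_n}x_n$ with $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They state that both converge strongly to the solution $x^*$ of the variational inequality for $\mu F-\sigma V$ on $\Gamma$.

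The usual proof for such a sequence has four stages:

1. Bound the iterates.
2. Show that a residual tends to zero.
3. Extract a weak cluster point and show that it lies in $\Gamma$.
4. Apply Xu's lemma on real sequences [19].

In [11], the second stage rests on the theory of averaged mappings and on Suzuki's lemma [15], and the third on the demiclosedness principle. The net is treated by a separate argument, which also uses Minty's lemma.

The shortest methods known to us carry out the second stage only along a suitable subsequence. They select it by the lemma of Maingé [14], by that of He and Yang [10], or by moving the residual, divided by $\alpha_n$, into the error term of Xu's lemma. We attribute this last device, from memory, to Wang and Xu [18]; it is the closest to our argument. A recent treatment of Halpern's iteration in $\mathbb R^n$ [3] also uses a subsequence lemma. These methods still bound the orbit and examine its cluster points.

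In this paper we estimate the mapping $W_t$ itself. We show that for each $\varepsilon>0$ and all sufficiently small $t\geq 0$,

$$\|W_tx-x^*\|^2\le(1-ct)\|x-x^*\|^2+ct\varepsilon\qquad\text{for every }x\in C, \tag{1.5}$$

where $c=\tau-\sigma l$. Substituting $x=x_t$ proves the implicit theorem, and iterating proves the explicit one. The first three stages are not needed, and the fourth reduces to a product of numbers. The reason is that we keep a negative quadratic term which is usually discarded. It completes a square, and the error can then be bounded independently of $x$.

Several ingredients have precedents. The auxiliary point $w$ below plays the role of the anchor in the reductions to Halpern's iteration by Suzuki [16] and by Aoyama and Kimura [1]. Error terms independent of the iterate occur in the analysis of penalty schemes [2, 5], where they are assumed to be summable. Weak compactness was avoided in related theorems by Halpern [9] and, through proof mining, in [8, 12, 13]. The three lemmas of Section 2 are standard, and we include their proofs. Our contribution is the estimate (1.5) and the resulting proof of both theorems.

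## 2. Preliminaries and lemmas

Let $H$ be a real Hilbert space. A mapping $F$ is *$\kappa$-Lipschitzian* if $\|Fx-Fx'\|\le\kappa\|x-x'\|$, and *$\eta$-strongly monotone* if $\langle Fx-Fx',x-x'\rangle\ge\eta\|x-x'\|^2$, for all $x,x'$ in its domain.

The metric projection onto a nonempty closed convex set $K\subset H$ is characterized by

$$z=P_Kx\iff z\in K\ \text{ and }\ \langle x-z,y-z\rangle\le0\quad\forall y\in K. \tag{2.1}$$

Adding two instances of (2.1) gives $\langle (I-P_K)x-(I-P_K)x',P_Kx-P_Kx'\rangle\ge0$. Hence both $S=P_K$ and $S=I-P_K$ satisfy

$$\|Sx-Sx'\|^2\le\langle x-x',Sx-Sx'\rangle,\qquad x,x'\in H. \tag{2.2}$$

In particular, $P_K$ is nonexpansive.

**Lemma 2.1** (cf. [21]). *Let $F:H_1\to H_1$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $V:C\to H_1$ be $l$-Lipschitzian, and assume (1.3). Put $B=\mu F-\sigma V$ and $c=\tau-\sigma l\in(0,1]$. Then $I-tB$ is $(1-ct)$-Lipschitzian on $C$ for every $t\in[0,1]$.*

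*Proof.* Expanding the square gives

$$\|(I-\mu F)x-(I-\mu F)x'\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-x'\|^2=(1-\tau)^2\|x-x'\|^2.$$

So $I-tB=(1-t)I+t(I-\mu F)+t\sigma V$ has Lipschitz constant at most $(1-t)+t(1-\tau)+t\sigma l=1-ct$. □

**Lemma 2.2** (cf. [6, 20]). *Let $T$ be as in (1.2), and put $R=(I-P_Q)A$ and $\beta=\gamma(2-\gamma\|A\|^2)>0$. Then*

$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\beta\|Rx-Rx'\|^2,\qquad x,x'\in H_1.$$

*Proof.* Let $v=Rx-Rx'$. By (2.2) for $I-P_Q$, we have $\langle Ax-Ax',v\rangle\ge\|v\|^2$. Therefore

$$\|Tx-Tx'\|^2\le\|x-x'-\gamma A^*v\|^2\le\|x-x'\|^2-2\gamma\|v\|^2+\gamma^2\|A\|^2\|v\|^2. \qquad\square$$

**Lemma 2.3** (cf. [4]). *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $H$ with nonempty intersection $K$. Then $\operatorname{dist}(w,K_k)\to\operatorname{dist}(w,K)$ for every $w\in H$.*

*Proof.* Let $q_k=P_{K_k}w$. The numbers $d_k=\|w-q_k\|$ are nondecreasing and at most $\operatorname{dist}(w,K)$. For $k\ge j$ we have $q_k\in K_j$, so (2.1) gives $\|q_k-q_j\|^2\le d_k^2-d_j^2$. Thus $\{q_k\}$ is a Cauchy sequence. Its limit $q$ lies in every $K_j$, whence $\lim d_k=\|w-q\|\ge\operatorname{dist}(w,K)$. □

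## 3. Iterative algorithms

The following assumptions and notation are in force in this section:

- the set $\Gamma$ in (1.1) is nonempty, and $T$ and $\gamma$ are as in (1.2);
- $F:H_1\to H_1$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $\kappa,\eta>0$;
- $V:C\to H_1$ is $l$-Lipschitzian, with $l\ge0$, and (1.3) holds;
- $B$, $c$, $R$ and $\beta$ are as in Lemmas 2.1 and 2.2, so that $W_t=TP_C(I-tB):C\to C$.

These are the assumptions of [11], except that $\sigma l=0$ is also allowed.

Consider the variational inequality

$$x^*\in\Gamma,\qquad\langle\sigma Vx^*-\mu Fx^*,z-x^*\rangle\le0\quad\forall z\in\Gamma. \tag{3.1}$$

The set $\Gamma$ is closed and convex. By (2.1), for any fixed $s>0$, (3.1) is equivalent to $x^*=P_\Gamma(x^*-sBx^*)$. Taking $s=1$, we see from Lemma 2.1 and the contraction principle that there is exactly one solution $x^*$. Taking $s=1/c$, we obtain

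$$x^*=P_\Gamma w,\qquad\text{where } w:=x^*-\frac1cBx^*. \tag{3.2}$$

**Proposition 3.1.** *For every $\varepsilon>0$ there is $t_\varepsilon\in(0,1]$ such that*

$$\|W_tx-x^*\|^2\le(1-ct)\|x-x^*\|^2+ct\varepsilon\qquad\forall x\in C,\ \forall t\in[0,t_\varepsilon]. \tag{3.3}$$

*Proof.* Put $d=\|w-x^*\|=\operatorname{dist}(w,\Gamma)$. The function $y\mapsto\|Ry\|=\operatorname{dist}(Ay,Q)$ is continuous and convex, so the sets

$$\Gamma_k=\{y\in C:\|Ry\|\le1/k\},\qquad k\geq 1,$$

are closed and convex, and they decrease to $\Gamma$. Using Lemma 2.3, choose first $k$ and then $t_\varepsilon\in(0,1]$ so that

$$\operatorname{dist}(w,\Gamma_k)^2\ge d^2-\varepsilon,\qquad ct_\varepsilon d^2\le\beta/k^2. \tag{3.4}$$

Let $x\in C$ and $t\in[0,t_\varepsilon]$, and write $\lambda=ct\in[0,1]$ and $y=P_C(x-tBx)$. By the definition of $w$,

$$x-tBx-x^*=(I-tB)x-(I-tB)x^*+\lambda(w-x^*).$$

Since $P_Cx^*=x^*$, inequality (2.2) and Lemma 2.1 give

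$$\begin{aligned}
2\|y-x^*\|^2&\le2\langle x-tBx-x^*,y-x^*\rangle\\
&\le2(1-\lambda)\|x-x^*\|\,\|y-x^*\|+2\lambda\langle w-x^*,y-x^*\rangle\\
&\le(1-\lambda)\big(\|x-x^*\|^2+\|y-x^*\|^2\big)+\lambda\big(d^2+\|y-x^*\|^2-\|w-y\|^2\big).
\end{aligned}$$

Subtracting $\|y-x^*\|^2$ leaves

$$\|y-x^*\|^2\le(1-\lambda)\|x-x^*\|^2+\lambda\big(d^2-\|w-y\|^2\big).$$

Now $W_tx=Ty$, $Tx^*=x^*$ and $Rx^*=0$, so Lemma 2.2 yields

$$\|W_tx-x^*\|^2\le(1-\lambda)\|x-x^*\|^2+\Big[\lambda\big(d^2-\|w-y\|^2\big)-\beta\|Ry\|^2\Big].$$

If $y\in\Gamma_k$, the bracket is at most $\lambda\varepsilon$ by the first inequality in (3.4). Otherwise $\|Ry\|>1/k$, because $y\in C$, and the bracket is at most $\lambda d^2-\beta/k^2\le0$ by the second. In both cases (3.3) holds. □

We apply the proposition first to the implicit algorithm

$$x_t=P_C[I-\gamma A^*(I-P_Q)A]P_C[t\sigma Vx_t+(I-t\mu F)x_t]. \tag{3.5}$$

**Theorem 3.2** ([11, Theorem 3.2]). *Under the assumptions of this section, (3.5) has a unique solution $x_t\in C$ for each $t\in(0,1]$. As $t\to0^+$, $x_t$ converges strongly to the unique solution $x^*$ of (3.1).*

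*Proof.* By Lemmas 2.1 and 2.2, $W_t$ is a contraction of $C$, so it has a unique fixed point $x_t$. Given $\varepsilon>0$, put $x=x_t$ in (3.3). This gives $\|x_t-x^*\|^2\le\varepsilon$ for $0<t\le t_\varepsilon$. □

**Remark 3.3.** In [11] the net is indexed by $0<t<1/(\tau-\sigma l)$. Values $t>1$ have no bearing on the limit, and we omit them because (3.5) need not be solvable there. For example, take $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, $A=F=I$, $\kappa=\eta=\mu=\sigma=1$, $Vx=1-x/2$, $l=1/2$ and $\gamma=9/5$. Then $1/(\tau-\sigma l)=2$, but for $t=3/2$ equation (3.5) reads $x_t=x_t-6/5$.

We turn to the explicit algorithm

$$x_{n+1}=P_C[I-\gamma A^*(I-P_Q)A]P_C[\alpha_n\sigma Vx_n+(I-\alpha_n\mu F)x_n],\qquad n\ge0. \tag{3.6}$$

The starting point $x_0\in H_1$ is arbitrary. If $x_0\notin C$, then $Vx_0$ may be given any value. In every case $x_n\in C$ for $n\ge1$.

**Theorem 3.4** ([11, Theorem 3.5]). *Under the assumptions of this section, let $\{\alpha_n\}\subset[0,1]$ satisfy $\alpha_n\to0$ and $\sum_{n}\alpha_n=\infty$. Then the sequence (3.6) converges strongly to the unique solution $x^*$ of (3.1).*

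*Proof.* Given $\varepsilon>0$, choose $N\ge1$ with $\alpha_n\le t_\varepsilon$ for all $n\ge N$. For these $n$, (3.3) says that

$$\|x_{n+1}-x^*\|^2-\varepsilon\le(1-c\alpha_n)\big(\|x_n-x^*\|^2-\varepsilon\big).$$

The factors $1-c\alpha_n$ are nonnegative, so

$$\|x_{n+1}-x^*\|^2-\varepsilon\le\|x_N-x^*\|^2\prod_{j=N}^n(1-c\alpha_j)\le\|x_N-x^*\|^2\exp\Big(-c\sum_{j=N}^n\alpha_j\Big).$$

The right-hand side tends to $0$. Hence $\limsup_n\|x_n-x^*\|^2\le\varepsilon$ for every $\varepsilon>0$. □

The corollaries in [11] are the special case $F=I$, $\mu=1$.

**Corollary 3.5** ([11, 22]). *Let $\Gamma\ne\emptyset$, $F=I$, $\mu=1$, $\sigma\geq0$ and $\sigma l<1$. Let $\gamma$ be as in (1.2) and $\{\alpha_n\}$ as in Theorem 3.4. Then the net (3.5), as $t\to0^+$, and the sequence (3.6) converge strongly to the unique $x^*\in\Gamma$ satisfying $\langle\sigma Vx^*-x^*,z-x^*\rangle\le0$ for all $z\in\Gamma$. If $V=0$, this is the point of $\Gamma$ of least norm.*

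*Proof.* Apply Theorems 3.2 and 3.4 with $\kappa=\eta=1$, so that $\tau=1$. If $V=0$, then $x^*=P_\Gamma0$ by (2.1). □

## References

[1] K. Aoyama, Y. Kimura, *A note on the hybrid steepest descent methods*, arXiv:1101.0881.

[2] H. Attouch, M.-O. Czarnecki, J. Peypouquet, *Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities*, SIAM J. Optim., **21** (2011), 1251–1274.

[3] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[4] H. H. Bauschke, J. Chen, X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[5] R. I. Boţ, E. R. Csetnek, *Forward-backward and Tseng's type penalty schemes for monotone inclusion problems*, arXiv:1306.0352.

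[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems, **18** (2002), 441–453.

[7] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[8] F. Ferreira, L. Leuştean, P. Pinto, *On the removal of weak compactness arguments in proof mining*, arXiv:1810.01508.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[10] S. He, C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013** (2013), Article ID 942315.

[11] J. S. Jung, *Iterative algorithms based on the hybrid steepest descent method for the split feasibility problem*, J. Nonlinear Sci. Appl., **9** (2016), 4214–4225.

[12] U. Kohlenbach, *On quantitative versions of theorems due to F. E. Browder and R. Wittmann*, Adv. Math., **226** (2011), 2764–2795.

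[13] D. Körnlein, *Quantitative strong convergence for the hybrid steepest descent method*, arXiv:1610.00517.

[14] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[15] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305** (2005), 227–239.

[16] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[17] F. Wang, H.-K. Xu, *Approximating curve and strong convergence of the CQ algorithm for the split feasibility problem*, J. Inequal. Appl., **2010** (2010), Article ID 102085.

[18] F. Wang, H.-K. Xu, *Weak and strong convergence of two algorithms for the split fixed point problem*, Numer. Math. Theory Methods Appl., **11** (2018), 770–781.

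[19] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[20] H.-K. Xu, *Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces*, Inverse Problems, **26** (2010), 105018.

[21] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, (2001), 473–504.

[22] Y. Yao, P.-X. Yang, S. M. Kang, *Composite projection algorithms for the split feasibility problem*, Math. Comput. Modelling, **57** (2013), 693–700.
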